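\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\hg}{\widehat{g}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hchi}{\widehat{\chi}}
\newcommand{\RSS}{\mathrm{RSS}}
\DeclareMathOperator{\sgn}{sgn}

\title{A change-of-variables approach to de-biasing in LASSO\\
for rotationally invariant measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a linear model has more parameters than measurements, the LASSO estimator
is biased and comes with no error bars. For rotationally invariant observation
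matrices, Takahashi and Kabashima predicted by the replica method that a
one-step correction makes the error a centred Gaussian, and they expressed the
step size and the variance through the data. Existing proofs of results of this
kind analyse vector approximate message passing. Here the prediction is proved
directly. The optimality condition of LASSO is a piecewise affine change of
variables. After averaging over the rotation, the resulting density is at most
a polynomial factor times a density with independent Gaussian coordinates, and
Hoeffding's inequality then applies. The proof needs no iterative algorithm, no
strong convexity and no solution of the saddle point equations.
\end{abstract}

\tableofcontents

\section{Introduction}

An estimate of a high-dimensional signal is far more useful when its
uncertainty is known. The basic setting for this question is the linear model
\begin{equation}
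 y=Ax_0+\xi,\qquad \xi\sim\cN(0,\sigma^2I_M),
\end{equation}
in which a signal $x_0\in\R^N$ is observed through a matrix
$A\in\R^{M\times N}$ with $M<N$. The LASSO estimator \cite{Tib} is
\begin{equation}
 \hx=\arg\min_x H(x),\qquad H(x)=\tfrac12\|y-Ax\|^2+\lambda\|x\|_1 .
\end{equation}
The penalty pulls $\hx$ towards the origin. Since $\hx$ is defined only
implicitly, neither this bias nor the fluctuation of $\hx$ is easy to assess.

Takahashi and Kabashima \cite{TK} addressed both points for rotationally
invariant $A$. Their central claim is that the local fields
$h=\hQ\hx+A^\top(y-A\hx)$ follow the laws $\cN(\hQ x_{0,i},\hchi)$, for two
explicit statistics $\hQ$ and $\hchi$. Their de-biased estimator, confidence
intervals and $p$-values all rest on this claim, which they derived from the
replica method and the adaptive Thouless--Anderson--Palmer (TAP) approximation.

We prove the claim by bounding the density of the LASSO solution. This density
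is the average of a determinant times a Gaussian factor. In suitable
coordinates the first contributes a product over the spectrum of $A^\top A$, and
the second contributes the reciprocal of the same product. What remains is the
density of the decoupled problem that replica theory predicts.

Section~\ref{sec:setting} states the theorem and reviews earlier work.
Section~\ref{sec:proof} contains the density bound and identifies $\hQ$ and
$\hchi$. Section~\ref{sec:single} treats individual components, and
section~\ref{sec:summary} is a summary. Appendix~\ref{app:free}, which the
theorem does not need, recovers the saddle point equations and the free energy.

\section{Problem Setting}\label{sec:setting}

\subsection{Model and assumptions}

Fix $\sigma,\lambda>0$ and let $N\to\infty$ with $M/N\to\gamma\in(0,1)$. The
letters $c,C$ denote positive constants that do not depend on $N$ and may change
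from line to line, and $N$ is always large. We write $\|\cdot\|$ for the
Euclidean and operator norms.

As in \cite{TK}, the noise is independent of $A$, and
\[
 J=A^\top A=ODO^\top,\qquad D=\mathrm{diag}(d_1\ge\dots\ge d_N),
\]
where $O$ is uniformly distributed on the orthogonal group and the empirical
distribution of the $d_i$ converges weakly to a law $\rho\neq\delta_0$. The
source leaves growth conditions implicit. We use
\begin{equation}
 \|J\|\le N^C,\qquad \|x_0\|_1\le CN .
\end{equation}
We take $D$ and $x_0$ to be deterministic. If they are random, independent of
$(O,\xi)$, and satisfy the assumptions almost surely, one conditions on them.

A left orthogonal factor of $A$ can be absorbed into $\xi$ without changing any
statistic below. We therefore assume $A=\Sigma O^\top$, where
$\Sigma\in\R^{M\times N}$ is diagonal with entries $\sqrt{d_i}$. For
$v\in\R^N$ we write $\tilde v=O^\top v$.

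\subsection{The de-biasing theorem and earlier work}

Let $\alpha$ be the fraction of non-zero components of $\hx$, and let
$\RSS=\|y-A\hx\|^2/M$. Define $\ell>0$ and $m_1,m_2$ by
\begin{equation}\label{eq:ell}
 \int\frac{s}{s+\ell}\,\rho(ds)=\alpha,\qquad
 m_p=\int\frac{\rho(ds)}{(s+\ell)^p},
\end{equation}
and put
\begin{equation}\label{eq:stat}
 \hQ=\frac1{m_1}-\ell,\qquad R=\frac1{m_1^2}-\frac1{m_2},\qquad
 \hchi=\frac{\gamma R\,(\RSS-\sigma^2)+\hQ^2\sigma^2}{\hQ-m_1R}.
\end{equation}
This is the procedure of \cite[section 3.2.2]{TK}, where $\alpha$, $-\ell$,
$m_1$, $\hQ$, $R$ are written $\varrho_{\rm active}$, $z(-\chi)$, $\chi$,
$2G'(-\chi;J)$, $2G''(-\chi;J)$. The local fields and their standardized errors
are
\begin{equation}
 h=\hQ\hx+A^\top(y-A\hx),\qquad \zeta_i=\frac{h_i-\hQ x_{0,i}}{\sqrt{\hchi}} .
\end{equation}
We set $\zeta=0$ if $\ell$ does not exist or $\hchi\le0$.

\begin{theorem}\label{thm:main}
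Almost surely, for all large $N$, the LASSO solution is unique, $\ell$ exists,
and $\hQ,\hchi$ are bounded away from $0$ and $\infty$. Moreover:
\begin{enumerate}
\item[(i)] Let $K=K_N$ be deterministic sets of indices with
$|K|/\log N\to\infty$. Almost surely, the empirical distribution of
$(\zeta_i)_{i\in K}$ converges weakly to $\cN(0,1)$. Also $\|\zeta\|^2/N\to1$,
so for $K=\{1,\dots,N\}$ the convergence holds in Wasserstein-$2$ distance.
\item[(ii)] Suppose that $\|J\|\le C$ and that $x_0$ has at most $\varrho N$
non-zero components, where $\varrho<1$. Then $\zeta_i$ converges in law to
$\cN(0,1)$ for every sequence $i=i_N$ along which $x_{0,i}$ is bounded.
\end{enumerate}
\end{theorem}

De-biasing for very sparse signals goes back to \cite{ZZ,GBRD,JM}. For i.i.d.\
Gaussian matrices and proportional sparsity, the limiting law of LASSO was
established in \cite{BM}. For rotationally invariant matrices, the arguments we
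know use vector approximate message passing (VAMP) \cite{RSF}. That route was
opened by Gerbelot, Abbara and Krzakala \cite{GAK}. The closest result to
Theorem~\ref{thm:main} is due to Li and Sur \cite{LS}. For a class of convex
penalties and bounded spectra, they prove Gaussianity of the empirical
distribution with data-driven constants, and they treat individual components
when the signal is exchangeable. Tan, Yang and Rush \cite{TYR} extend the risk
formula to further penalties with an added quadratic term. These proofs need the
state evolution theorem for VAMP, a solution of its fixed point equations, and
convergence of the iterates to the minimizer. None of the three is used below.
On the other hand, those works cover other penalties and also $M\ge N$, whereas
we keep to the setting of \cite{TK}.

Several of our ingredients are borrowed. For a fixed matrix, the joint density
of the LASSO solution and its subgradient was found by Zhou \cite{Zhou}. Its
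average is a Kac--Rice formula, a tool that Asgari, Montanari and Saeed
\cite{AMS} applied to convex estimation with Gaussian matrices. The two vectors
in \eqref{eq:coord} are modelled on the two messages of expectation consistent
inference and VAMP \cite{OW,MP,RSF}, whose errors are asymptotically orthogonal.
Averaging a minor over rotations is familiar from finite free probability
\cite{MSS}, and replacing a fitted likelihood by a mixture is standard in
universal coding \cite{BRY}. What we add is to impose the orthogonality exactly,
at every candidate solution. This makes the density bound factorize, so that no
rate function has to be optimized.

\section{A Change-of-Variables Approach}\label{sec:proof}

\subsection{The density of the LASSO solution and its implications}

\subsubsection{Candidate solutions:}

For a sign vector $\varepsilon\in\{0,\pm1\}^N$ with support $S$, consider the
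cell
\[
 \{(x,g):\ \sgn x=\varepsilon,\ \ g_S=\lambda\varepsilon_S,\ \
 |g_i|<\lambda\text{ for }i\notin S\}.
\]
Its free coordinates $(x_S,g_{S^c})$ range over an open subset of $\R^N$. Let
$\cG$ be the disjoint union of the cells, and let $\nu$ be Lebesgue measure in
the free coordinates. At a point of $\cG$ we write
\[
 k=|S|,\qquad \alpha=k/N,\qquad u=x-x_0,\qquad b=g+Ju .
\]
The optimality condition $g=A^\top(y-Ax)$ of LASSO reads $b=A^\top\xi$. Put
$\hg=A^\top(y-A\hx)$. For a large constant $C_0$, let $\cG_0\subset\cG$ be the
open set on which
\[
 1\le k\le M,\qquad N^{-C_0}<\|u\|<N^{C_0},\qquad
 u\text{ and }g\text{ are linearly independent.}
\]

\begin{lemma}\label{lem:crude}
Almost surely $\hx$ is unique, $(\hx,\hg)\in\cG$, and $J_{SS}$ is invertible for
the support $S$ of $\hx$. With probability at least $1-e^{-cN}$, we have
$(\hx,\hg)\in\cG_0$ and $\|\hx\|_1\le CN$.
\end{lemma}

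\begin{proof}
We begin with the usual general position argument (compare \cite{RT}). The
range of $J$ is a uniformly random subspace of some dimension $r\le M$. Hence,
almost surely, $J_{EE}$ is invertible whenever $|E|\le r$, and for $|E|>r$ the
projection of the range on $\R^E$ contains no non-zero vector with entries in
$\{0,\pm1\}$.

All minimizers share the same $Ax$, and so the same $\hg$, which lies in the
range of $J$. Thus $E=\{i:|\hg_i|=\lambda\}$ has at most $r$ elements, and
$\hg_{E^c}\ne0$ if $E\neq\emptyset$. Every minimizer vanishes off $E$ and
satisfies $x_E=J_{EE}^{-1}(A_E^\top y-\hg_E)$, which proves uniqueness. Fix $A$
and one of the finitely many choices of $(E,\hg_E)$ with $E\ne\emptyset$. The
vector $x_E$ so defined has a density. It is independent of
$g=A^\top(y-A_Ex_E)$, because the two are functions of complementary orthogonal
projections of $y$. So almost surely $x_E$ has no zero entry, and $S=E$. Given
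$g$ with $g_{S^c}\ne0$, at most one value of $x_S$ makes $u$ a multiple of $g$,
since $u_{S^c}$ is fixed. This too has probability zero.

The remaining statements hold outside events of probability $e^{-cN}$. From
$H(\hx)\le H(x_0)$ we get $\|\hx\|_1\le CN$, and so $\|u\|\le CN$. Since
$\rho\ne\delta_0$, we have $\|b\|^2=\sum_{i\le M}d_i\xi_i^2\ge cN$. The
direction of $b$ is that of a standard Gaussian vector $Z$, with
$\|Z\|^2\le2N$. So $\|b\|_\infty\le\lambda+1$ would force $\|Z\|_\infty\le C$,
which is exponentially unlikely. Hence $\|Ju\|=\|b-\hg\|>1$ and
$\|u\|>1/\|J\|$. Finally, $k=0$ means $\|Jx_0+b\|_\infty\le\lambda$. Given $A$,
this is no more likely than $\|b\|_\infty\le\lambda$, because translating a
symmetric convex set cannot increase its centred Gaussian measure \cite{And}.
\end{proof}

\subsubsection{Orthogonal coordinates:}

At each point of $\cG_0$, let $\chi$ be the positive root of
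\[
 (\alpha u+\chi g)^\top\big((1-\alpha)u-\chi g\big)=0 .
\]
There is exactly one, since the constant and leading coefficients of this
quadratic have opposite signs. Put $\Lambda=\alpha/\chi$ and
$\Lambda'=(1-\alpha)/\chi$. We can then write, with $\tau,\tau'>0$,
\begin{equation}\label{eq:coord}
 \Lambda u+g=\tau z,\qquad \Lambda'u-g=\tau'z',\qquad
 \|z\|^2=\|z'\|^2=N,\qquad z\perp z' .
\end{equation}
All these quantities are continuous on $\cG_0$ and do not involve $O$. Solving
\eqref{eq:coord} gives
\begin{gather}
 u=\chi(\tau z+\tau'z'),\qquad g=(1-\alpha)\tau z-\alpha\tau'z',\label{eq:ug}\\
 \tilde b_i=\chi(\Lambda'+d_i)\,\tau\tilde z_i
           +\chi(d_i-\Lambda)\,\tau'\tilde z'_i .\label{eq:b}
\end{gather}
We have $\lambda\le\|g\|\le\lambda\sqrt N$, and \eqref{eq:ug} gives
$1/N\le\chi\|g\|/\|u\|\le1$. Therefore, on $\cG_0$,
\begin{equation}\label{eq:poly}
 \tau\le\frac{\lambda}{1-\alpha}\le C,\qquad \alpha\tau'\le\lambda,\qquad
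 N^{-C}\le\chi,\Lambda,\Lambda'\le N^C .
\end{equation}

\subsubsection{The decoupling principle:}

Below, $s\sim\rho$ and $Z_1,Z_2\sim\cN(0,1)$ are independent.

\begin{proposition}\label{prop:dec}
At the point $(\hx,\hg)$, the following hold almost surely.
\begin{enumerate}
\item[(a)] For $K$ as in Theorem~\ref{thm:main}, the empirical distribution of
$(z_i)_{i\in K}$ converges weakly to $\cN(0,1)$.
\item[(b)] The empirical distribution of $(d_i,\tilde b_i,\tilde z'_i)_{i\le N}$
converges weakly to the law of $(s,\sigma\sqrt s\,Z_1,Z_2)$.
\item[(c)] $\alpha-N^{-1}\sum_i d_i/(d_i+\Lambda')\to0$.
\end{enumerate}
\end{proposition}

The proof uses one classical fact \cite[chapter 7]{Eat}, a matrix form of
Archimedes' theorem. If three rows are deleted from a uniformly random
$N\times2$ matrix with orthonormal columns, the remaining matrix $B$ is uniform
on $\{B^\top B\preceq I_2\}$, with density
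\begin{equation}\label{eq:arch}
 \pi^{-(N-3)}\,\Gamma(\tfrac N2)\,\Gamma(\tfrac{N-1}2)\big/\Gamma(\tfrac32).
\end{equation}

\begin{proof}
Put $Y=(\tilde b_i,\tilde z'_i)_{i>3}$, a function of $(x,g,O)$. For open sets
$\cU\subset\cG_0$ and $\cV\subset\R^{2(N-3)}$, we bound
\[
 p=\Prob\big((\hx,\hg)\in\cU,\ Y(\hx,\hg,O)\in\cV\big).
\]

\emph{Step 1: change of variables.}
Given $O$, the map $(x_S,g_{S^c})\mapsto b$ is affine and block triangular on
each cell, with determinant $\det J_{SS}$. The vector $A^\top\xi$ has no density
given $O$, so we add $\sqrt\eta\,Z$ to it, with $Z$ an independent standard
Gaussian vector. The sum has density $\prod_if_i(\tilde b_i)$ at $b$, where
$f_i$ is the density of $\cN(0,\sigma^2d_i+\eta)$. Count the points of $\cU$ at
which $\det J_{SS}>0$, $Y\in\cV$ and $b=A^\top\xi+\sqrt\eta\,Z$. On the event
defining $p$, there is almost surely at least one for all small $\eta$, because
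$\cU$ and $\cV$ are open. Computing the expected count by change of variables
and applying Fatou's lemma, we get
\begin{equation}\label{eq:KR}
 p\le\liminf_{\eta\to0}\int_\cU
 \E_O\Big[\det J_{SS}\ \mathbf 1_\cV(Y)\prod_{i=1}^Nf_i(\tilde b_i)\Big]\,d\nu .
\end{equation}
In the next two steps $(x,g)\in\cG_0$ is fixed and only $O$ is random. Constants
do not depend on $(x,g)$ or $\eta$.

\emph{Step 2: the determinant.}
Condition on $(\tilde z,\tilde z')$, which determines $\tilde b$ and $Y$. Let
$j=\max(k-2,0)$, and choose a $j$-dimensional subspace $V\subset\R^S$ orthogonal
to $z$ and $z'$. Write $J_V$ for the compression of $J$ to $V$. By Cauchy
interlacing, $\det J_{SS}\le\|J\|^{k-j}\det J_V$. The space $O^\top V$ is a
uniformly random subspace of $W=\{\tilde z,\tilde z'\}^\perp$. In every
orthonormal basis of $W$, the principal $j\times j$ minors of $D_W$ sum to
$e_j(D_W)$, the $j$th elementary symmetric function of its eigenvalues.
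Extending the basis to $\R^N$ only adds non-negative minors, so
$e_j(D_W)\le e_j(D)$. Averaging over the basis gives
\[
 \E[\det J_V\mid\tilde z,\tilde z']\le e_j(D)\Big/\binom{N-2}{j}.
\]
Let $q$ be the probability that independent Bernoulli variables with means
$d_i/(d_i+\Lambda')$, $i\le N$, sum to $j$. Then
\[
 e_j(D)=q\,\Lambda'^{\,j-N}\prod_{i=1}^N(\Lambda'+d_i).
\]
Since $k$ is the mode of the binomial law with parameters $(N,\alpha)$,
\[
 \binom{N-2}{j}^{-1}\le N^2\binom Nk^{-1}
 \le N^2(N+1)\,\alpha^k(1-\alpha)^{N-k}
 =N^2(N+1)\,\chi^N\Lambda^k\Lambda'^{\,N-k}.
\]
Together with \eqref{eq:poly}, this yields
\begin{equation}\label{eq:det}
 \E[\det J_{SS}\mid\tilde z,\tilde z']
 \le N^Cq\,\Lambda^k\prod_{i=1}^N\chi(\Lambda'+d_i).
\end{equation}

\emph{Step 3: the Gaussian factor.}
By \eqref{eq:arch}, rescaled by $\sqrt N$, and Stirling's formula, the vector
$(\tilde z_i,\tilde z'_i)_{i>3}$ has density at most $CN^3(2\pi e)^{-N}$. For
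$i\le3$ we have $d_i\ge c$, so $f_i\le C$. If $\varphi$ is the standard normal
density, then $\|\tilde z'\|^2=N$ implies
$1\le(2\pi e)^{N/2}\prod_{i>3}\varphi(\tilde z'_i)$. Insert these three bounds,
and use \eqref{eq:b} to replace each integration variable $\tilde z_i$ by
$\tilde b_i$. The result is
\begin{equation}\label{eq:gauss}
 \E_O\Big[\mathbf 1_\cV(Y)\prod_{i=1}^Nf_i(\tilde b_i)\Big]
 \le\frac{CN^3(2\pi e)^{-N/2}\,P_\eta(\cV)}{\prod_{i>3}\tau\chi(\Lambda'+d_i)},
\end{equation}
where $P_\eta$ is the product law with density
$\prod_{i>3}f_i(\tilde b_i)\varphi(\tilde z'_i)$. The products in \eqref{eq:det}
and \eqref{eq:gauss} cancel, apart from three factors of at most polynomial
size. As $\tau\le C$, the integrand of \eqref{eq:KR} is at most
\begin{equation}\label{eq:point}
 N^C\,q\,P_\eta(\cV)\ \tau^2\Lambda^k(2\pi e\tau^2)^{-N/2}.
\end{equation}

\emph{Step 4: integration.}
For fixed $L,t>0$, the map $(x,g)\mapsto v=(Lu+g)/t$ is a bijection from $\cG$
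onto a set of full measure in $\R^N$, inverted by soft thresholding. Its
Jacobian is $L^kt^{-N}$. Hence $v$ is a standard Gaussian vector under the
measure $\psi_{L,t}\,d\nu$, where
\[
 \psi_{L,t}=L^k(2\pi t^2)^{-N/2}e^{-\|v\|^2/2}.
\]
The factor $\Lambda^k(2\pi e\tau^2)^{-N/2}$ in \eqref{eq:point} is
$\psi_{\Lambda,\tau}$, but $\Lambda$ and $\tau$ vary with the point. So we
average over the rectangle
\[
 \Lambda\le L\le\Lambda+\tau N^{-C_0-1},\qquad \tau\le t\le\tau(1+1/N).
\]
On it $\|v-z\|\le2/\sqrt N$, so $\|v\|^2\le N+8$ and
$\psi_{L,t}\ge e^{-5}\psi_{\Lambda,\tau}$. It has area $\tau^2N^{-C_0-2}$, and
it lies in $(0,N^C]^2$ by \eqref{eq:poly}. Therefore
\[
 \tau^2\psi_{\Lambda,\tau}\le N^C\iint_{(0,N^C]^2}
 \mathbf 1\{\|v-z\|\le2/\sqrt N\}\,\psi_{L,t}\,dL\,dt .
\]
Integrate over $\cU$ and exchange the integrals. With $z(\cU)$ the set of values
of $z$ on $\cU$, we obtain
\begin{equation}\label{eq:master}
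 p\le N^C\cdot\Prob\big(\mathrm{dist}(Z,z(\cU))\le2/\sqrt N\big)
 \cdot\liminf_{\eta\to0}P_\eta(\cV)\cdot\sup_\cU q .
\end{equation}

\emph{Step 5: conclusion.}
Each of the last three factors in \eqref{eq:master} is at most $1$ and concerns
independent random variables. Fix $\delta>0$ and a bounded Lipschitz test
function $\phi$. For (a), let $\cU$ be the set where
$|K|^{-1}\sum_{i\in K}\phi(z_i)$ differs from $\E\phi(Z_1)$ by more than
$\delta$. By Hoeffding's inequality the first factor is at most $2e^{-c|K|}$.
For (b), let $\cV$ be the set where
$N^{-1}\sum_{i>3}\phi(d_i,\tilde b_i,\tilde z'_i)$ differs from its claimed
limit by more than $\delta$. The second factor is then at most $2e^{-cN}$. For
(c), let $\cU$ be the set where the difference in (c) exceeds $\delta$ in
absolute value. The third factor is then at most $2e^{-cN}$. In each case the
other set is the whole space, and the bound on $p$ is summable in $N$. Now apply
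Lemma~\ref{lem:crude} and the Borel--Cantelli lemma, with countably many $\phi$
and $\delta$.
\end{proof}

\subsection{Identification of the Onsager coefficient and the variance}

It remains to show that $\hQ$ and $\hchi$ estimate $\Lambda$ and $\tau^2$. This
part is deterministic. We fix an outcome for which Proposition~\ref{prop:dec}
holds, the events of Lemma~\ref{lem:crude} occur for all large $N$,
$\|\xi\|^2/M\to\sigma^2$, and $\sum_i\xi_i^4\le CN$. Constants may depend on the
outcome.

\subsubsection{Bounds on the parameters:}

\begin{lemma}\label{lem:compact}
The numbers $\alpha,\chi,\Lambda,\Lambda',\tau$ are bounded away from $0$ and
$\infty$, and $\tau'$ is bounded.
\end{lemma}

\begin{proof}
Since $\Lambda x_0+\tau z=\Lambda\hx+\hg$, we have
\begin{equation}\label{eq:soft}
 \Lambda|\hx_i|=\big(|\Lambda x_{0,i}+\tau z_i|-\lambda\big)_+ .
\end{equation}
Suppose that $\tau\to0$ along a subsequence. We may assume that $\chi$ either
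tends to infinity or is bounded.

In the first case $\Lambda,\Lambda'\to0$. Then \eqref{eq:soft} gives
$\lambda\alpha\le\Lambda\|x_0\|_1/N+\tau\to0$, whereas (c) gives
$\liminf\alpha\ge\E[s/(s+1)]>0$.

In the second case, read \eqref{eq:b} for a uniformly random index $i$:
\[
 \tilde b_i=(1-\alpha+\chi d_i)\tau\tilde z_i
            +(\chi\tau'd_i-\alpha\tau')\tilde z'_i .
\]
The first term on the right tends to zero in probability, and
$\alpha\tau'\le\lambda$. By (b), $\tilde b_i$ is tight and $d_i\tilde z'_i$
converges in law to $sZ_2\not\equiv0$, so $\chi\tau'$ is bounded. Passing to a
limit gives $\sigma\sqrt s\,Z_1=(c_1s-c_2)Z_2$ almost surely, for some numbers
$c_1,c_2$. This is impossible, as $\rho\neq\delta_0$.

Hence $\tau\ge c$. Apply (a) to the larger of the sets $\{i:x_{0,i}\ge0\}$ and
$\{i:x_{0,i}\le0\}$. By \eqref{eq:soft}, at least $cN$ indices satisfy
$\Lambda|\hx_i|\ge1$. So $\alpha\ge c$ and $\Lambda\ge cN/\|\hx\|_1\ge c$. Then
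(c) gives $\Lambda'\le C$. The other bounds follow from
$\Lambda\chi=\alpha$, $\Lambda'\chi=1-\alpha$, $\alpha\le M/N$ and
\eqref{eq:poly}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}(i):}

By Lemma~\ref{lem:compact}, it suffices to work along a subsequence on which
$\alpha,\chi,\tau,\tau'$ converge. The function $\ell\mapsto\E[s/(s+\ell)]$ is
continuous and strictly decreasing on $(0,\infty)$. So (c) shows that $\ell$
exists for large $N$ and that $\ell-\Lambda'\to0$. Since
$\ell m_1=1-\alpha=\Lambda'\chi$, we obtain
\[
 m_1-\chi\to0,\qquad \hQ-\Lambda\to0 .
\]

For the variance, note that
$\tilde u_i=(\tilde b_i+\tau'\tilde z'_i)/(d_i+\Lambda')$ by \eqref{eq:coord},
and that
\[
 N\chi^2(\tau^2+\tau'^2)=\sum_i\tilde u_i^2,\qquad
 M\,\RSS-\|\xi\|^2=\sum_i\big(d_i\tilde u_i^2-2\tilde b_i\tilde u_i\big).
\]
The summands are bounded in absolute value by
$C(\tilde b_i^2/(1+d_i)+\tilde z_i'^{\,2})$. This is uniformly integrable under
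the empirical distribution. Indeed, the first term is at most $\xi_i^2$ (and is
zero for $i>M$), while the second converges in law to $Z_2^2$ and has mean
exactly $1$. So (b) evaluates both sums. Put
$n=m_1-\ell m_2=\E[s/(s+\ell)^2]\ge c$. Up to $o(1)$,
\begin{equation}\label{eq:two}
 m_1^2(\tau^2+\tau'^2)=m_2\tau'^2+n\sigma^2,\qquad
 \gamma(\RSS-\sigma^2)=n\tau'^2+(\ell^2m_2-1)\sigma^2 .
\end{equation}
The first equation reads $\tau^2=m_2R\,\tau'^2+n\sigma^2/m_1^2$. Multiply it by
$n/m_2$ and use the second to eliminate $n\tau'^2$:
\[
 \frac n{m_2}\,\tau^2=\gamma R\,(\RSS-\sigma^2)
 +\Big[R(1-\ell^2m_2)+\frac{n^2}{m_1^2m_2}\Big]\sigma^2+o(1).
\]
The bracket expands to $(1/m_1-\ell)^2=\hQ^2$, and $n/m_2=\hQ-m_1R$. Comparison
with \eqref{eq:stat} gives $\hchi-\tau^2\to0$.

Finally, $h-\hQ x_0=\tau z+(\hQ-\Lambda)u$ and
$|u_i|\le(\tau|z_i|+\lambda)/\Lambda$. Hence
$|\zeta_i-z_i|\le o(1)(1+|z_i|)$, uniformly in $i$. Part (i) now follows from
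(a) and $\|z\|^2=N$. The opening assertions of the theorem have been proved
along the way. \qed

\section{Inference for Individual Components}\label{sec:single}

\subsection{Distribution of a single local field}

We deduce Theorem~\ref{thm:main}(ii) from (i) by hiding extra copies of the
value $t=x_{0,i}$ in the signal. That they cannot be detected is a standard
second moment computation \cite{IS}.

Let $I$ be the set of zero components of $x_0$ other than $i$, so that
$|I|\ge cN$. Change one uniformly chosen component in $I$ to $t$. Given $A$, the
likelihood ratio of the new law of $y$ to the old one is
\[
 \frac1{|I|}\sum_{j\in I}
 \exp\Big(\frac{t\,(A^\top\xi)_j}{\sigma^2}-\frac{t^2J_{jj}}{2\sigma^2}\Big).
\]
Since $t$ and $\|J\|$ are bounded, its variance is
\[
 \frac1{|I|^2}\sum_{j,j'\in I}\big(e^{t^2J_{jj'}/\sigma^2}-1\big)
 \le\frac C{N^2}\sum_{j,j'}|J_{jj'}|\le\frac C{\sqrt N}.
\]
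The two laws of $(A,y)$ are thus within $CN^{-1/4}$ in total variation. Now
$\zeta_i$ is a function of $(A,y)$ and $t$ alone. Its new law does not depend on
which component was changed, because permuting columns preserves the law of $A$.
So changing any one component in $I$ to $t$ moves the law of $\zeta_i$ by at
most $CN^{-1/4}$.

Do this $\lceil\log^2N\rceil$ times, at a total cost of $o(1)$. Let $K$ consist
of $i$ and the changed indices. For the new signal, the $\zeta_j$ with $j\in K$
all have the same law. For bounded continuous $\phi$, part (i) and bounded
convergence give
\[
 \E\phi(\zeta_i)=\E\Big[\frac1{|K|}\sum_{j\in K}\phi(\zeta_j)\Big]
 \longrightarrow\E\phi(Z_1).
\]
This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Confidence intervals and hypothesis testing}

Let $\Phi$ be the standard normal distribution function and
$\alpha_{\rm sig}\in(0,1)$. The de-biased estimator, confidence interval and
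two-sided $p$-value of \cite{TK} are
\[
 \frac{h_i}{\hQ},\qquad
 \frac{h_i}{\hQ}\pm\Phi^{-1}\Big(1-\frac{\alpha_{\rm sig}}2\Big)
 \frac{\sqrt{\hchi}}{\hQ},\qquad
 2\Big\{1-\Phi\Big(\frac{|h_i|}{\sqrt{\hchi}}\Big)\Big\}.
\]
Under the hypotheses of (ii), the standardized error of the estimator has a
centred limit law, the coverage probability tends to $1-\alpha_{\rm sig}$, and
the $p$-value is asymptotically uniform when $x_{0,i}=0$. By (i), the fraction
of covered components tends to $1-\alpha_{\rm sig}$ almost surely. Taking $K$ to
be the set of zero components shows that the false positive rate tends to
$\alpha_{\rm sig}$. Since $\hchi$ is affine in $\sigma^2$ with bounded
coefficients, a consistent estimator may replace $\sigma^2$. The almost sure
limits then hold in probability.

\section{Summary}\label{sec:summary}

We proved the de-biasing formulae of \cite{TK} from the single inequality
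\eqref{eq:master}. Its three factors give the Gaussian law of the local fields,
the Gaussian law in the eigenbasis that determines their variance, and the TAP
equation for the Onsager coefficient. Because polynomial losses are harmless,
only the crude information in Lemma~\ref{lem:crude} was needed in advance.

The argument uses exact rotational invariance, so it says nothing about the
random discrete cosine matrices that \cite{TK} also tests numerically. Extending
it to other separable penalties is a natural next step.

\appendix
\section{The Saddle Point Equations and the Free Energy Density}\label{app:free}

Assume in addition that the empirical distribution of $x_0$ converges, with its
second moment, to the law of a variable $X$. Given $\alpha\in(0,1)$,
$\chi,\tau>0$ and $\tau'\ge0$, put $\Lambda=\alpha/\chi$ and
$\Lambda'=(1-\alpha)/\chi$. With $W\sim\cN(0,\tau^2)$ independent of $X$, let
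\[
 \widehat X=\sgn(\Lambda X+W)\,\frac{(|\Lambda X+W|-\lambda)_+}{\Lambda},
 \qquad \mathcal E=\E(\widehat X-X)^2 .
\]

\begin{proposition}
Almost surely, the parameters $(\alpha,\chi,\tau,\tau')$ of the LASSO solution
converge to the unique solution of
\begin{equation}\label{eq:saddle}
 \alpha=\Prob(\widehat X\ne0)=\E\frac s{s+\Lambda'},\qquad
 \chi^2(\tau^2+\tau'^2)=\mathcal E=\E\frac{\tau'^2+\sigma^2s}{(s+\Lambda')^2}.
\end{equation}
At this solution, the free energy density at zero temperature is
\begin{equation}\label{eq:free}
 \lim_{N\to\infty}\frac{H(\hx)}N
 =\frac\Lambda2(\mathcal E-\chi\sigma^2)+\frac\gamma2\sigma^2
  -\frac12\chi\tau^2+\lambda\E|\widehat X| .
\end{equation}
\end{proposition}

This is the replica prediction of \cite[section 3.1]{TK}, with $\hQ=\Lambda$ and
$\hchi=\tau^2$.

\begin{proof}
Apply Proposition~\ref{prop:dec}(a) to the sets $\{i:x_{0,i}\le a\}$ of positive
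limiting density, for a countable dense set of continuity points $a$. It shows
that $(x_{0,i},z_i)$ converges empirically to $(X,Z_1)$, with independent
entries. By soft thresholding, (c) and \eqref{eq:two}, every limit point of the
parameters therefore solves \eqref{eq:saddle}. Eliminating $\tau'$ gives
$\tau^2=R(\mathcal E-\chi\sigma^2)+\Lambda\sigma^2$, with $R$ evaluated at
$\ell=\Lambda'$. Here $R>0$, since $\rho$ has an atom at $0$ and is not
$\delta_0$. Comparison with \eqref{eq:stat} yields
$\gamma(\RSS-\sigma^2)\to\Lambda(\mathcal E-\chi\sigma^2)-\chi\tau^2$ along the
subsequence, which gives \eqref{eq:free}. It remains to prove uniqueness.

To a solution attach $W$ as above and a variable
$\widetilde W'\sim\cN(0,\tau'^2)$ independent of $(s,Z_1)$. Define
\begin{align*}
 U&=\widehat X-X, & W'&=U/\chi-W, & T&=\Lambda'U-W',\\
 \widetilde U&=\frac{\sigma\sqrt s\,Z_1+\widetilde W'}{s+\Lambda'}, &
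 \widetilde W&=\widetilde U/\chi-\widetilde W', &
 \widetilde T&=\Lambda'\widetilde U-\widetilde W'.
\end{align*}
Then $T$ is $\Lambda X+W$ clipped to $[-\lambda,\lambda]$, a subgradient of
$\lambda|\cdot|$ at $\widehat X$, and
$\widetilde T=\sigma\sqrt s\,Z_1-s\widetilde U$. The first half of
\eqref{eq:saddle} says that $\partial W'/\partial W$ and
$\partial\widetilde W/\partial\widetilde W'$ have mean zero. Gaussian
integration by parts and the second half then give $\E W'^2=\tau'^2$ and
$\E\widetilde W^2=\tau^2$.

Take two solutions, labelled $1$ and $2$. Make $W_1,W_2$ jointly Gaussian with
covariance $\theta$, and $\widetilde W'_1,\widetilde W'_2$ jointly Gaussian with
covariance $\E W'_1W'_2$. (Similar covariance maps appear in the analysis of
message passing \cite{BM,LS}.) The continuous map
$\theta\mapsto\E\widetilde W_1\widetilde W_2$ sends
$[-\tau_1\tau_2,\tau_1\tau_2]$ to itself, so we can take $\theta$ to be a fixed
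point. Integration by parts gives
$\E W_aW'_b=\E\widetilde W_a\widetilde W'_b=0$ for $a,b\in\{1,2\}$. The
variables with and without tildes thus have the same matrix of second moments.
By monotonicity of the subgradient,
\[
 0\le\E(U_1-U_2)(T_1-T_2)
 =\E(\widetilde U_1-\widetilde U_2)(\widetilde T_1-\widetilde T_2)
 =-\E\,s(\widetilde U_1-\widetilde U_2)^2 .
\]
So $\widetilde T_1=\widetilde T_2$, and therefore $T_1=T_2$, almost surely. The
law of $T$ determines $\alpha=\Prob(|T|=\lambda)$, and hence $\Lambda'$ and
$\chi$. Its conditional density on $(-\lambda,\lambda)$ given $X$ determines
$\tau$. Then \eqref{eq:saddle} determines $\tau'$.
\end{proof}

\end{document}
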